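# A Short Finite-Time Analysis of Decentralized TD Tracking via Bias Contraction

Claude

*Autonomous unpublished manuscript*

## Abstract

This note concerns decentralized temporal-difference (TD) tracking with linear function approximation, introduced by Wang, Lu, Giannakis, Tesauro, and Sun. Their main theorem states that, under Markovian sampling with a small constant stepsize $\alpha$, the mean-square estimation and consensus errors decay geometrically to a level $\mathcal O(\alpha)$ that does not scale with the number of agents. We give a proof of about one page, with explicit constants and a stepsize range containing the original one. The new step measures the sampling bias of the current iterate against all future transitions at once. The resulting scalar contracts at every iteration, so the Markovian case follows by adding one inequality to the i.i.d. argument. No mixing-time window, Poisson equation, or prior bound on the iterates is needed. The only result quoted without proof is the convergence theorem for finite Markov chains.

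## 1 Introduction

Temporal-difference (TD) learning [14] estimates the value of a policy from a stream of transitions. With linear function approximation, its asymptotic behavior is classical [15]. Finite-time bounds are harder, because the iterate and the next transition come from the same trajectory, which biases the update.

Two techniques for handling this bias are standard. The first conditions on the iterate one mixing time earlier [3, 12]; see [4] for a recent overview. The simplest version without projection that we know is Mitra's [10]. It bounds the iterates on an initial window, bounds their movement across a window, splits the bias into four terms, and proves boundedness by induction. The residual error is $\mathcal O(\alpha\log(1/\alpha))$.

The second technique uses the Poisson equation [2, 7], and it removes the logarithm [1, 6]. It introduces a solution of that equation and bounds its growth and Lipschitz constant. The noise is then split into a martingale difference, a telescoping term, and a remainder, and the signed terms left by telescoping must be controlled.

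For networks of agents, Sun et al. [13] observed that consensus-based TD splits into a single-agent recursion and a disagreement that can be bounded along every sample path. Other analyses use the Poisson equation [16] or Markov jump linear systems [5]. Wang et al. [17] proposed *decentralized TD tracking* (DTDT) and stated an $\mathcal O(\alpha)$ residual for it. Their argument couples three error recursions through a multistep Lyapunov function. A recent variant for directed graphs is analyzed, under Markovian sampling, with a projection and a mixing-time window [18].

Here we prove the main theorem of [17] (Thm. 2 there), along with its i.i.d. counterpart. The shortest route we can assemble from earlier work extends the splitting of [13] to DTDT and then runs a Poisson-equation analysis. We keep the splitting and replace the whole second part by one scalar recursion, Lemma 3, whose proof is a single conditioning step. The single-agent $\mathcal O(\alpha)$ bound is itself known [1, 6]. The contribution is the argument, which we have not found in earlier work.

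**Notation.** We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_2$ for the spectral norm, and $\mathbf 1$ for the all-one vector.

## 2 Preliminaries

### 2.1 MDPs and observation models

Fix a policy in a Markov decision process (MDP) with finitely many states and actions, and discount factor $\gamma\in[0,1)$. Let $p(a,s'|s)$ be the resulting law of the action and next state, and let $P$ be the state transition matrix. A transition $\zeta=(s,a,s')$ earns a reward $r(\zeta)\in[0,r_{\max}]$.

**Assumption 1** (*Ergodicity*). *$P$ is irreducible and aperiodic.*

Then $P$ has a positive stationary law $\pi$. By the convergence theorem [9, Thm. 4.9], there are $\nu_0\ge1$ and $\rho\in(0,1)$ such that

$$\sum_{s'}|P^j(s,s')-\pi(s')|\le\nu_0\rho^j\qquad\text{for all } s \text{ and } j\ge0. \tag{1}$$

The stationary law of a transition is $q(\zeta):=\pi(s)p(a,s'|s)$, and we write $\mathbb E_q h:=\sum_\zeta q(\zeta)h(\zeta)$. The data $\zeta_1,\zeta_2,\dots$ are *i.i.d.* if they are independent with law $q$. They are *Markovian* if $\zeta_t=(s_{t-1},a_{t-1},s_t)$ along one trajectory with an arbitrary initial law.

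In the Markovian case, let $\mathcal F_t$ be the history up to and including $s_t$. Given $\mathcal F_t$, the transition $\zeta_{t+1+j}$ has law $P^j(s_t,s)p(a,s'|s)$. Hence, for $t,j\ge0$ and any real function $h$ on transitions that is determined by $\mathcal F_t$, (1) gives

$$\big|\mathbb E[h(\zeta_{t+1+j})\mid\mathcal F_t]-\mathbb E_qh\big|\le\nu_0\rho^j\max_\zeta|h(\zeta)|. \tag{2}$$

### 2.2 Linear TD learning

**Assumption 2** (*Features*). *The vectors $\phi(s)\in\mathbb R^d$ span $\mathbb R^d$ and satisfy $\|\phi(s)\|\le1$.*

The TD direction at $\theta$ is $A(\zeta)\theta+b(\zeta)$, where $A(\zeta):=\phi(s)[\gamma\phi(s')-\phi(s)]^\top$ and $b(\zeta):=r(\zeta)\phi(s)$. Let $A$ and $b$ be their means under $q$.

We recall from [15] why $A$ is negative definite. Take $x\neq0$ and put $v(s):=\phi^\top(s)x$. Under $q$, both $s$ and $s'$ have law $\pi$, so Cauchy–Schwarz yields

$$x^\top Ax=\mathbb E_q[\gamma v(s)v(s')-v(s)^2]\le-(1-\gamma)\,\mathbb E_q[v(s)^2]<0. \tag{3}$$

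Thus $\mu:=-\max_{\|x\|=1}x^\top Ax$ is positive, and the fixed point $\theta^*:=-A^{-1}b$ satisfies $\|\theta^*\|\le r_{\max}/\mu$. In terms of the error $x=\theta-\theta^*$, the TD direction is

$$g(x,\zeta):=A(\zeta)(x+\theta^*)+b(\zeta). \tag{4}$$

With $R:=\|\theta^*\|+r_{\max}/2$, the definitions give

$$\mathbb E_q\,g(x,\cdot)=Ax,\qquad\|A(\zeta)\|_2\le2,\qquad\|g(x,\zeta)\|\le2(\|x\|+R). \tag{5}$$

In particular, $\mu\le2$.

## 3 The multi-agent model and TD tracking

### 3.1 Agents and updates

There are $N$ agents sharing one environment, and $a$ is now their joint action. Agent $n$ receives a private reward $r^n(\zeta)\in[0,r_{\max}]$. The target is the fixed point $\theta^*$ for the average reward $r:=N^{-1}\sum_nr^n$.

**Assumption 3.** *The agents communicate over a connected undirected graph.*

**Assumption 4.** *The weight matrix $W$ is doubly stochastic, and $W_{nn'}>0$ exactly when $n'$ is in the neighborhood of $n$, which includes $n$ itself.*

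The rows of $\Theta_t,\Psi_t\in\mathbb R^{N\times d}$ hold the agents' parameters and trackers. DTDT [17] starts from $\Theta_0=\mathbf 1\theta_0^\top$, with $\theta_0$ deterministic, and $\Psi_0=G_0=0$. It iterates

$$\Theta_{t+1}=W\Theta_t+\alpha\Psi_t, \tag{6a}$$

$$\Psi_{t+1}=W\Psi_t+G_{t+1}-G_t. \tag{6b}$$

Here $G_t:=\Theta_tA^\top(\zeta_t)+B(\zeta_t)$ for $t\ge1$, and row $n$ of $B(\zeta)$ is $r^n(\zeta)\phi^\top(s)$.

As in [17], the graph enters only through

$$\eta:=\|W-J\|_2<1,\qquad J:=N^{-1}\mathbf 1\mathbf 1^\top. \tag{7}$$

To verify the inequality, note that $\|y\|^2-\|Wy\|^2=\sum_{n,n'}W_{nn'}(y_{n'}-(Wy)_n)^2$. This vanishes only if $y$ is constant on every neighborhood, and hence constant. So $W$ strictly shortens every nonzero vector orthogonal to $\mathbf 1$.

### 3.2 The average iterate

Multiplying (6b) by $\mathbf 1^\top$ gives the usual tracking identity $\mathbf 1^\top\Psi_t=\mathbf 1^\top G_t$; see, e.g., [11, 17]. Let $\bar\theta_t:=N^{-1}\Theta_t^\top\mathbf 1$ and $x_t:=\bar\theta_t-\theta^*$. Averaging (6a) then yields

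$$x_1=\theta_0-\theta^*,\qquad x_{t+1}=x_t+\alpha g(x_t,\zeta_t)\quad(t\ge1). \tag{8}$$

This is single-agent TD, and $x_t$ is a function of $\zeta_1,\dots,\zeta_{t-1}$.

## 4 Finite-time analysis via bias contraction

Assumptions 1–4 are in force throughout. The quantities to be bounded are the estimation and consensus errors

$$e_t:=\mathbb E\|\bar\theta_t-\theta^*\|^2,\qquad d_t:=N^{-1}\mathbb E\|\Theta_t-\mathbf 1\bar\theta_t^\top\|^2.$$

The first two lemmas hold under either observation model. The first adapts [13, Thm. 1] to the tracker and involves no probability.

**Lemma 1** (Pathwise consensus). *If $0<\alpha\le(1-\eta)^2/8$, then for all $t$ and every data sequence,*

$$N^{-1}\|\Theta_t-\mathbf 1\bar\theta_t^\top\|^2\le\frac{16r_{\max}^2}{(1-\eta)^4}\,\alpha^2\le\frac{2r_{\max}^2}{(1-\eta)^2}\,\alpha. \tag{9}$$

Squaring (8) produces the cross term $x_t^\top g(x_t,\zeta_t)$. We record its bias at the present transition and at every later one, by defining

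$$f(x,\zeta):=x^\top g(x,\zeta)-x^\top Ax,\qquad\beta_t:=\sup_{j\ge0}\ \rho^{-j}\,\big|\mathbb E f(x_t,\zeta_{t+j})\big|. \tag{10}$$

**Lemma 2** (Error contraction). *For all $t\ge1$,*

$$e_{t+1}\le(1-2\mu\alpha)e_t+2\alpha\beta_t+8\alpha^2(e_t+R^2). \tag{11}$$

Lemmas 1 and 2 are proved in Appendices C and D.

### 4.1 I.I.D. data

Here $\zeta_{t+j}$ has law $q$ and is independent of $x_t$, so $\beta_t=0$. The two lemmas therefore suffice for the following result, proved in Appendix A.

**Theorem 1.** *Let the data be i.i.d., and let $0<\alpha\le\bar\alpha_{\rm i}:=\min\{\mu,(1-\eta)^2\}/8$. Then $\rho_{\rm i}(\alpha):=1-2\mu\alpha+8\alpha^2$ lies in $[\frac12,1-\mu\alpha]$, and*

$$\max\{e_t,d_t\}\le c_0[\rho_{\rm i}(\alpha)]^{t-1}+c_1\alpha,\qquad\forall t\ge1, \tag{12}$$

*where $c_0:=\|\theta_0-\theta^*\|^2$ and $c_1:=\max\{8R^2/\mu,\ 2r_{\max}^2/(1-\eta)^2\}$.*

The exponent is $t-1$ because the first iteration leaves the parameters unchanged. Doubling $c_0$ gives the exponent $t$ used in [17, Thm. 1].

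### 4.2 Markovian data

Along a trajectory the bias no longer vanishes, but it contracts. A transition that is $j$ steps ahead of time $t+1$ is $j+1$ steps ahead of time $t$, which gains a factor $\rho$. Meanwhile the iterate moves by a single step of size $\alpha$.

**Lemma 3** (Bias contraction). *Let the data be Markovian, and let $0<\alpha\le1/8$. Then $\beta_1\le4\nu_0(e_1+R^2)$, and for all $t\ge1$,*

$$\beta_{t+1}\le\rho\beta_t+18\nu_0\alpha(e_t+R^2). \tag{13}$$

The proof is in Appendix E. Adding a multiple of (13) to (11) gives the main theorem, as shown in Appendix B.

**Theorem 2.** *Let the data be Markovian, and set*

$$C:=8+\frac{72\nu_0}{1-\rho},\qquad\bar\alpha_{\rm m}:=\min\Big\{\frac\mu C,\ \frac{(1-\eta)^2}8\Big\}.$$

*For every $0<\alpha\le\bar\alpha_{\rm m}$, the rate $\rho_{\rm m}(\alpha):=1-2\mu\alpha+C\alpha^2$ lies in $[\frac12,1-\mu\alpha]$, and*

$$\max\Big\{\mathbb E\|\bar\theta_t-\theta^*\|^2,\ N^{-1}\mathbb E\|\Theta_t-\mathbf 1\bar\theta_t^\top\|^2\Big\}\le c_2[\rho_{\rm m}(\alpha)]^t+c_3\alpha,\qquad\forall t\ge1, \tag{14}$$

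*where $c_2:=4\|\theta_0-\theta^*\|^2+2R^2$ and $c_3:=\max\{CR^2/\mu,\ 2r_{\max}^2/(1-\eta)^2\}$.*

The constants $c_2$ and $c_3$ do not involve $t$, $\alpha$, or $N$, and $c_3$ does not involve $\theta_0$. The agents' mean error $N^{-1}\mathbb E\|\Theta_t-\mathbf 1\theta^{*\top}\|^2$ equals $e_t+d_t$, so it is at most twice the bound in (14).

**Remark 1** (Stepsizes). The ranges above contain those of [17]. The number $|\lambda_1|$ there is used through $x^\top Ax\le\lambda_1\|x\|^2$, and corresponds to our $\mu$. For i.i.d. data, [17, (32)] forces $\alpha<\mu(1-\eta)^2/120\le\bar\alpha_{\rm i}$. For Markovian data, [17, (48c)] forces $\alpha<(1-\eta)^2/(48T_0)$, where the window length $T_0$ satisfies $\mu T_0\ge\max\{4\nu_0/(1-\rho),288\}$. This implies $\alpha<\bar\alpha_{\rm m}$.

**Remark 2** (Relation to the Poisson equation). Adding an $\mathcal O(\alpha)$ correction to a Lyapunov function is a classical device [8]. The Poisson method uses the signed series $\sum_{j\ge0}\mathbb Ef(x_t,\zeta_{t+j})$, chosen to cancel the bias exactly. Our $\beta_t$ is a weighted supremum of the same terms. It dominates the bias by definition, so no cancellation has to be arranged. It is also nonnegative, so the corrected function bounds $e_t$ with no further estimate. The Poisson method does cover periodic chains, which Assumption 1 excludes.

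## 5 An exactly solvable example

Take $d=1$, $\phi\equiv1$, zero rewards, and $\theta_0=1$. Then $\mu=1-\gamma$ and $e_t=(1-\mu\alpha)^{2(t-1)}$. Suppose (14) held with a rate at most $1-c\mu\alpha+\mathcal O(\alpha^2)$ and constants free of $\alpha$. Putting $t=\lceil u/(\mu\alpha)\rceil$ and letting $\alpha\to0$ gives $\exp(-2u)\le c_2\exp(-cu)$ for every $u>0$, so $c\le2$. The rate in Theorem 2 is therefore best possible to first order in $\alpha$.

This also explains why we prove the statement of [17, Thm. 2] with our own constants instead of the closed forms in its supplement. The rate in [17, (45a)] has $c\ge T_0/2>2$, which the example rules out. It arises because a $T_0$-step contraction is iterated as a one-step contraction in [17, (47)].

## 6 Closing discussion

The finite-time guarantee for DTDT follows from a deterministic consensus bound and two scalar recursions, one for the error and one for the bias. Markovian sampling costs only the second recursion, and it changes the constant $8$ of the i.i.d. analysis to $8+72\nu_0/(1-\rho)$. That recursion rests on geometric mixing and on the growth and Lipschitz bounds in (5), so it may also shorten analyses of other stochastic approximation schemes.

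# Supplementary Material

## A Proof of Theorem 1

Since $\mu\le2$ and $\alpha\le\min\{1,\mu\}/8$, we have $\frac12\le\rho_{\rm i}\le1-\mu\alpha$. With $\beta_t=0$, (11) reads $e_{t+1}\le\rho_{\rm i}e_t+8\alpha^2R^2$. Hence $e_t\le\rho_{\rm i}^{t-1}e_1+8R^2\alpha/\mu$. Lemma 1 bounds $d_t$. ∎

## B Proof of Theorem 2

Since $\alpha\le(1-\eta)^2/8\le1/8$, all three lemmas apply. Let $w:=4\alpha/(1-\rho)$ and $L_t:=e_t+w\beta_t$. Add $w$ times (13) to (11), and use $2\alpha+\rho w=\frac{1+\rho}2w$, to obtain

$$L_{t+1}\le\rho_{\rm m}e_t+\frac{1+\rho}2\,w\beta_t+C\alpha^2R^2.$$

From $\alpha\le\mu/C$ and $\mu\le2$ we get $\alpha\le(1-\rho)/(36\nu_0)$, and so

$$\frac12\le\frac{1+\rho}2\le1-2\mu\alpha\le\rho_{\rm m}\le1-\mu\alpha.$$

Thus $L_{t+1}\le\rho_{\rm m}L_t+C\alpha^2R^2$, and iterating gives

$$e_t\le L_t\le\rho_{\rm m}^{t-1}L_1+\frac{CR^2}\mu\alpha\le2L_1\rho_{\rm m}^t+\frac{CR^2}\mu\alpha.$$

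Because $4\nu_0w\le1$, the bound on $\beta_1$ yields $2L_1\le4e_1+2R^2=c_2$. Lemma 1 bounds $d_t$. ∎

## C Proof of Lemma 1

Put $Q:=I-J$, $u_t:=\|Q\Theta_t\|/\sqrt N$, and $v_t:=\|Q\Psi_t\|/\sqrt N$. The left side of (9) is $u_t^2$. We have $QW=(W-J)Q$, and the definition of $G_t$ gives $\|QG_t\|/\sqrt N\le2u_t+r_{\max}$. Applying $Q$ to (6) therefore yields

$$u_{t+1}\le\eta u_t+\alpha v_t,\qquad v_{t+1}\le\eta v_t+2u_t+2u_{t+1}+2r_{\max}.$$

Let $V:=4r_{\max}/(1-\eta)$ and $U:=\alpha V/(1-\eta)$. The stepsize condition gives $U\le r_{\max}/2$. If $u_t\le U$ and $v_t\le V$, then first $u_{t+1}\le\eta U+\alpha V=U$, and next $v_{t+1}\le\eta V+4r_{\max}=V$. Since $u_0=v_0=0$, it follows that $u_t\le U$ for all $t$, which gives (9). ∎

## D Proof of Lemma 2

By (8) and (10),

$$\|x_{t+1}\|^2=\|x_t\|^2+2\alpha x_t^\top Ax_t+2\alpha f(x_t,\zeta_t)+\alpha^2\|g(x_t,\zeta_t)\|^2.$$

Take expectations, and use $x^\top Ax\le-\mu\|x\|^2$, the term $j=0$ in (10), and $\|g(x,\zeta)\|^2\le8(\|x\|^2+R^2)$. ∎

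## E Proof of Lemma 3

Fix $t\ge1$, and put $\ell:=\|x_t\|+R$ and $\Delta:=x_{t+1}-x_t$. By (5) and (8), $\|\Delta\|\le2\alpha\ell$, so $\|x_{t+1}\|\le\frac54\ell$. The function

$$h(\zeta):=x_{t+1}^\top g(x_{t+1},\zeta)-x_t^\top g(x_t,\zeta)=\Delta^\top g(x_t,\zeta)+x_{t+1}^\top A(\zeta)\Delta$$

is determined by $\mathcal F_t$. By (5), it satisfies

$$|h(\zeta)|\le2\alpha\ell\big(2\ell+\tfrac52\ell\big)=9\alpha\ell^2\le18\alpha(\|x_t\|^2+R^2).$$

For every $j\ge0$,

$$f(x_{t+1},\zeta_{t+1+j})=f(x_t,\zeta_{t+1+j})+\big[h(\zeta_{t+1+j})-\mathbb E_qh\big].$$

Take expectations. Bounding the first term by the definition of $\beta_t$ and the second by (2) gives

$$\big|\mathbb Ef(x_{t+1},\zeta_{t+1+j})\big|\le\rho^{j+1}\beta_t+18\nu_0\rho^j\alpha(e_t+R^2).$$

Dividing by $\rho^j$ and taking the supremum over $j$ proves (13).

For $\beta_1$, apply (2) with $t=0$ to the deterministic function $h(\zeta):=x_1^\top g(x_1,\zeta)$, for which $|h|\le2(\|x_1\|+R)^2\le4(e_1+R^2)$. ∎
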